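\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem*{prob}{Problem}
\newtheorem{obs}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{Foremost Coverage of Periodic Trees by One Agent:\\ Polynomial Time for Every Fixed Period,\\ and a Matching Lower Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dynamic Map Visitation Problem (DMVP), agents must reach every vertex of a time-varying graph as early as possible. For one agent and edges of period $p$, Aaron, Krizanc and Meyerson gave polynomial algorithms on trees when $p=2$ and on spiders when $p$ is fixed, and they asked about trees with larger periods. We solve the single-agent problem on all $n$-vertex trees in time $(np)^{O(p)}$. Under the Exponential Time Hypothesis (ETH), we rule out time $f(p)n^{o(p)}$ for every computable $f$, even on trees of maximum degree 3. On these trees the problem is also W$[t]$-hard for every $t$, with parameter $p$. The algorithm extends to any fixed number of agents on graphs of bounded treewidth. For one agent on a spider or a comb, we show that DMVP is fixed parameter tractable in $p$.
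\end{abstract}

\section{Introduction}

A robot that inspects a transit network, or moves between regular patrols, works in an environment whose connections follow a repeating timetable. Time-varying graphs (TVGs) \cite{CFQS} model such environments. Aaron, Krizanc and Meyerson \cite{AKM} introduced the \emph{Dynamic Map Visitation Problem} (DMVP), which asks how soon all vertices of a TVG can be visited. They compared three classes of dynamics: recurrent edges ($\mathcal R$), edges that recur within $\Delta$ steps ($\mathcal B$), and edges with a common period $p$ ($\mathcal P$).

Their main result separates these classes on trees. On spiders and combs, DMVP is NP-hard to approximate within any factor in $\mathcal R$, and within any factor below $\Delta$ in $\mathcal B$. In $\mathcal P$ it is exactly solvable in polynomial time on spiders for fixed $p$, and on all trees for $p=2$. They left open whether trees, or even trees of bounded degree, are tractable for larger $p$. Their sequel \cite{AKM2} treats two agents on a tree, again for $p=2$.

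The problem has since been studied mostly under the name of temporal exploration, and without periodicity. This work includes sharper hardness results for stars \cite{AMS,BM}, parameterized algorithms \cite{ES}, and larger tractable classes of underlying graphs in $\mathcal R$ \cite{Chains}. To our knowledge, the question for periodic trees has remained open.

The closest techniques come from the directed traveling salesman problem. Bla\v{z}ej et al.\ \cite{BFFRS} solve it in time $n^{O(w)}$ at treewidth $w$, and show that it is fixed parameter tractable in the vertex integrity. Marx, Salmasi and Sidiropoulos \cite{MSS} prove a matching lower bound for pathwidth under ETH. Our general algorithm adapts the standard treewidth approach. The lower bound needs a different construction, since our agent can wait anywhere, can cross an available edge in either direction, and must visit the whole of a tree of bounded degree.

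In this paper, we answer the question of \cite{AKM} for every fixed period. Our main contribution is to show that, under ETH, the exponent of the running time must grow linearly with the period.

\subsection{Definitions and TVG Concepts}

We use the model of \cite{AKM}, restricted to $\mathcal P$.

\begin{definition}
A TVG in $\mathcal P$ consists of a connected \emph{underlying graph} $G=(V,E)$ with $n\ge2$ vertices, a \emph{period} $p$, and, for each edge, a nonempty set of \emph{phases} in $\Z_p$ at which it is \emph{open}. The phase of time $t$ is $t\bmod p$. The input lists each edge with a $p$-bit vector.
\end{definition}

\begin{definition}
A \emph{journey} is a sequence of vertices $v_\tau,\dots,v_{\tau'}$ such that, for $\tau\le t<\tau'$, either $v_{t+1}=v_t$ or $v_tv_{t+1}$ is an edge open at the phase of $t$. In the second case the edge is \emph{crossed at time $t$}. The \emph{length} of the journey is $\tau'-\tau$. It is \emph{closed} if $v_\tau=v_{\tau'}$.
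\end{definition}

\begin{prob}[DMVP]
Given a TVG and starting vertices for $k$ agents, find one journey per agent, beginning at time $0$, so that together they visit all of $V$ and the longest is as short as possible. In the decision version, a deadline is part of the input.
\end{prob}

There is one agent unless stated otherwise. A \emph{spider} is a union of paths, its \emph{arms}, that share one end and are otherwise disjoint. A \emph{comb} is a tree of maximum degree 3 whose vertices of degree 3 all lie on one path, its \emph{backbone}.

\subsection{Main Results}

Table~\ref{tab} compares our results with those of \cite{AKM}. DMVP in $\mathcal P$ is polynomial on trees for every fixed $p$ (Theorem~\ref{thm:tw}). Under ETH the exponent $O(p)$ is optimal up to a constant factor, already at maximum degree 3 (Theorem~\ref{thm:hard}). On spiders and combs, the two topologies used for the hardness results in $\mathcal R$ and $\mathcal B$, we remove $p$ from the exponent of $n$ (Theorems~\ref{thm:spider} and~\ref{thm:comb}). We do not improve on the linear running time of \cite{AKM} for $p=2$.

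\begin{table}[h]
\caption{Exact solution of DMVP in $\mathcal P$, with one agent except in the last row.\label{tab}}
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Underlying graph & Bound in \cite{AKM} & This paper\\\hline
spiders & $n^{O(p^{3p+3})}$ & $2^{O(p^2)}n$\\\hline
combs & $O(n)$ for $p=2$ & $p^{O(p)}n^{O(1)}$\\\hline
max-degree 3 trees, all trees & $O(n)$ for $p=2$ & $(np)^{O(p)}$; no $f(p)n^{o(p)}$ under ETH\\\hline
treewidth $w$, $k$ agents & none & $(np)^{O(kpw)}$\\\hline
\end{tabular}
\end{center}
\end{table}

Section~\ref{sec:pre} gives preliminaries, Section~\ref{sec:low} the lower bounds, Section~\ref{sec:up} the upper bounds, and Section~\ref{sec:open} open problems.

\section{Preliminaries}\label{sec:pre}

A journey remains valid when it is shifted by a multiple of $p$, and we make such shifts freely. Following a spanning tree, with fewer than $p$ steps of waiting before each crossing, covers $G$ within $2np$ steps.

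For the algorithms, add an always-open loop at each vertex to represent waiting. The \emph{phase digraph} has node set $V\times\Z_p$, and an arc $(u,t)\to(v,t+1)$ whenever $uv$ is open at phase $t$. This arc \emph{belongs to} $uv$, and the node $(v,t)$ lies \emph{over} $v$. Journeys correspond to walks of the same length in this digraph.

A multiset of arcs \emph{touches} the ends of its arcs. The \emph{excess} of a node is its out-degree minus its in-degree. The \emph{components} of the multiset are the weak components on the touched nodes. Euler's theorem gives the following in any digraph.

\begin{obs}\label{obs:euler}
A multiset of arcs can be ordered into a walk from $y$ to $z$ if and only if its excess vector is $\mathbf 1_y-\mathbf 1_z$ and each of its components contains $y$ or $z$.
\end{obs}

For the lower bound we count where the agent is at each phase. Fix a finite family of journeys and a set $X\subseteq V$. The \emph{occupancy} $o_X(t)$ is the number of times congruent to $t$ modulo $p$ at which the agent is in $X$, summed over the family. The initial time of each journey is not counted.

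\begin{obs}\label{obs:occ}
Suppose that each journey of the family either begins and ends outside $X$, or is closed and has length divisible by $p$. Then $o_X(t+1)-o_X(t)$ is the number of crossings into $X$ at phase $t$ minus the number of crossings out of $X$ at phase $t$. In particular, it is zero if no edge leaving $X$ is open at phase $t$.
\end{obs}
\begin{proof}
Sum $\mathbf 1_X(v_{\tau+1})-\mathbf 1_X(v_\tau)$ over all steps with $\tau\equiv t$. The first terms add up to $o_X(t+1)$. The second terms give the count at phase $t$ with initial times included and final times excluded. Under either hypothesis, this is $o_X(t)$.
\end{proof}

\section{Lower Bounds}\label{sec:low}

\begin{theorem}\label{thm:hard}
DMVP for a single agent in $\mathcal P$, on trees of maximum degree 3, is W$[t]$-hard for every $t$ when parameterized by $p$. Unless ETH fails, it cannot be solved in time $f(p)n^{o(p)}$ for any computable $f$.
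\end{theorem}

We reduce from \textsc{Chained Multicolored Clique}. Its input is a graph whose vertices are partitioned into classes $V_{i,j}$, for $1\le i\le r$ and $1\le j\le\kappa$. The task is to choose one vertex per class so that the choices from distinct classes $V_{i,j}$ and $V_{i',j'}$ are adjacent whenever $|i-i'|\le1$. With parameter $\kappa$, this problem is XNLP-complete, and hence W$[t]$-hard for all $t$ \cite{BGNS}. The case $r=1$ is \textsc{Multicolored Clique}, which has no $f(\kappa)n^{o(\kappa)}$ algorithm under ETH \cite{CHKX}. So it suffices to give a polynomial-time reduction with $p=O(\kappa)$. We assume $\kappa\ge2$.

Lemma~\ref{lem:system} turns the instance into a system of equations. Lemma~\ref{lem:module} builds trees of maximum degree 3 that store numbers in the phases at which they are entered. We then attach these trees to a path in a way that enforces the equations.

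\begin{definition}
Let $K$ be even. A \emph{layered system} with $K$ tracks has variables $x_{i,s}$, for $1\le i\le m$ and $0\le s<K$ with $s\equiv i\pmod 2$. We call $i$ the \emph{layer} and $s$ the \emph{track}. Each equation requires a nonempty set of variables to sum to a nonnegative integer, written in unary. It has a \emph{color} in $\Z_3$ and a \emph{position} $i\in\{1,\dots,m+1\}$, and uses only layers $i-1$ and $i$. Every variable occurs in exactly one equation of each color, and the right-hand sides of each color have the same total. A \emph{solution} is one in nonnegative integers.
\end{definition}

This is a form of 3-dimensional matching with multiplicities. The use of complementary variables to encode equations in such a form follows De Loera and Onn \cite{DO}.

\begin{lemma}\label{lem:system}
An instance of \textsc{Chained Multicolored Clique} can be turned, in polynomial time, into an equivalent layered system with $K=O(\kappa)$ tracks.
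\end{lemma}
\begin{proof}
Number the vertices $1,\dots,M$. We first write a nondeterministic straight-line program with $d=2\kappa+5$ registers, each holding a value in $\{0,\dots,M\}$. Step $i$ overwrites a set $W_i$ of registers with guessed values, where $W_1$ contains all registers. It then makes at most one test of the form $\sum_{j\in P}z_j-\sum_{j\in P'}z_j=\gamma$. Here $P\neq\emptyset$ and $P'$ are disjoint sets of registers, and $\gamma\in\{0,1\}$.

Five registers $A,B,C,\lambda,Z$ are scratch space. To add $\lambda$ to a register $X$, guess $Z$ and test $Z-X-\lambda=0$, then guess $X$ and test $X-Z=0$. To check that two registers $(z,z')$ hold a pair from a given list, first guess $A,B,C$ and test that each is zero. For each listed pair $(\alpha,\beta)$, guess $\lambda$ and add it $\alpha$ times to $A$, $\beta$ times to $B$, and once to $C$. Finally test $C=1$, $A-z=0$ and $B-z'=0$. The first of these tests forces one guess of $\lambda$ to be 1 and the rest to be 0. So the check can succeed exactly when $(z,z')$ is listed.

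The other registers form two banks of size $\kappa$. For $i=1,\dots,r$, guess bank $i\bmod 2$ to hold the choices from $V_{i,1},\dots,V_{i,\kappa}$. Check each pair within this bank, and for $i>1$ each pair across the banks, against the list of edges between the two classes concerned. The program has polynomially many steps, say $m$. It can pass all its tests exactly when the instance is positive.

Now set $K=4d$, and name the $2d$ variables of layer $i$ as $y_{i,j}$ and $\bar y_{i,j}$, with $j$ ranging over the registers. Let $W_{m+1}$ contain all registers. For $1\le i\le m+1$, write the following equations with position $i$ and color $i\bmod2$, omitting those that mention layer $0$ or $m+1$:
\begin{align*}
y_{i-1,j}+\bar y_{i,j}&=M, & \bar y_{i-1,j}+y_{i,j}&=M && (j\notin W_i),\\
y_{i-1,j}+\bar y_{i-1,j}&=M, & y_{i,j}+\bar y_{i,j}&=M && (j\in W_i).
\end{align*}
For $1\le i\le m$, the equations with position $i$ and color 2 are $y_{i,j}+\bar y_{i,j}=M$ for each register $j$ not tested at step $i$, and, if there is a test,
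\[
\sum_{j\in P}y_{i,j}+\sum_{j\in P'}\bar y_{i,j}=|P'|M+\gamma,\qquad
\sum_{j\in P}\bar y_{i,j}+\sum_{j\in P'}y_{i,j}=|P|M-\gamma .
\]
Every variable occurs once in each color, and the right-hand sides of each color total $dmM$. By induction on $i$, colors 0 and 1 say exactly that $\bar y_{i,j}=M-y_{i,j}$ for all $i,j$, and that $y_{i,j}=y_{i-1,j}$ for $j\notin W_i$. Given this, color 2 says that the values $y_{i,j}$ pass test $i$. So solutions correspond to successful runs.
\end{proof}

For the rest of this section, put
\[
L=8K,\qquad q=2L,\qquad p=3q=48K .
\]
A \emph{job} is a pair $(S,\delta)$, where $S$ is nonempty and both $S$ and $S+\delta$ are subsets of $\{0,\dots,K-1\}$. A \emph{schedule} for a list of jobs gives each job an \emph{entry track} $s\in S$ and the \emph{exit track} $s+\delta$. For $0\le s\le K$, let $F(s)$ count the jobs whose entry track is below $s$, and let $F'(s)$ count those whose exit track is below $s$.

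\begin{definition}
Let $a,b$ be integers with $L\le b-a\le p-L$. An \emph{$(a,b)$-module} is a periodic tree $H$ joined to an outside vertex by one edge, its \emph{door}. All its vertices have degree at most 3, counting the door. The door may be open only at the phases $a+8s$ and $b+8s$, for $0\le s<K$.

A \emph{visit} is a journey from the outside vertex that crosses the door in its first and last steps, and in no others. It \emph{enters on track $s$} if the first crossing has phase $a+8s$, and \emph{exits on track $s$} if the last has phase $b+8s$. A \emph{cover} is any finite family of visits that together reach all vertices of $H$.
\end{definition}

Given a cover, let $\In(s)=o_H(a+8s)$ and $\Out(s)=o_H(b+8s)$ for $0\le s\le K$. By Observation~\ref{obs:occ}, occupancy changes only when the door is open. Hence
\begin{equation}\label{eq:flat}
o_H(a+8s-j)=\In(s),\qquad o_H(b+8s-j)=\Out(s)\qquad(0\le j\le7).
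\end{equation}
For the same reason, $o_H$ has a constant value $\hi$ on the \emph{high interval} $[a+L-7,\,b]$, and a constant value $\lo$ on the \emph{low interval} $[b+L-7,\,a+p]$. In particular,
\[
\In(0)=\Out(K)=\lo,\qquad \In(K)=\Out(0)=\hi .
\]

\begin{definition}
A module \emph{realizes} a list of $N\ge1$ jobs with \emph{overhead} $Q$ if the following hold.
\begin{enumerate}
\item[(R1)] For every schedule there is a cover with $\lo=Q$ that consists of one visit per job, entering and exiting on that job's tracks.
\item[(R2)] Every cover has $\lo\ge Q$ and $\hi\ge Q+N$. We call it \emph{tight} if both are equalities.
\item[(R3)] For every tight cover there is a schedule with $\In(s)\ge Q+F(s)$ and $\Out(s)\ge Q+N-F'(s)$ for all $0\le s\le K$.
\end{enumerate}
\end{definition}

By Observation~\ref{obs:occ}, the cover in (R1) has $\hi=Q+N$.

Hanging one gadget per job from a binary tree would let the agent stay behind the door and handle all jobs in a single visit. To make this costly, we represent each job twice, in two subtrees whose high intervals together cover the whole period.

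\begin{lemma}\label{lem:module}
Given an integer $a$ and a list of $N\ge1$ jobs, one can construct in polynomial time an $(a,a+q-7)$-module that realizes the list. It has $O(pN^2)$ vertices, and its overhead is $O(N^2)$ and is computed along with it.
\end{lemma}
\begin{proof}
Call an $(a,a+q-7)$-module \emph{standard}. Shifting all phases changes $a$ at will, so we describe standard modules with $a=0$ and $b=2L-7$. We give three constructions and then combine them.

\medskip\noindent\emph{One job.} For the job $(S,\delta)$, take a path on $h=L-3+4\delta\ge2$ vertices, with the door at one end. Open the door at phases $8s$ and $b+8(s+\delta)$, for $s\in S$. Open the edge at the far end exactly during the high interval $[L-7,2L-7]$. All other edges are always open. We claim overhead 0.

Let $s\in S$ and $s'=s+\delta$. An agent that enters at time $8s$ and walks to the far end and back crosses the last edge at times $L-4+4(s+s')$ and $L-3+4(s+s')$. Both lie in the high interval, since $0\le4(s+s')\le L-8$. It crosses the door again at time $8s+2h-1=b+8s'<p$. This gives (R1).

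In any cover, some visit crosses the last edge, and after a shift it does so at a time in $[L-7,b]$. So $\hi\ge1$, which gives (R2). If $\lo=0$, this visit is not inside at time 0. It therefore enters at a time in $[0,b-1]$, which must be $8s$ for some $s\in S$. It cannot leave before time $8s+2h-1=b+8(s+\delta)$. Hence $\In(j)\ge1$ for $j>s$, and $\Out(j)\ge1$ for $j\le s+\delta$. This is (R3).

\medskip\noindent\emph{Union.} Attach the doors of one or two $(a+1,b-1)$-modules $H_i$ to a new vertex, where $b-a\le p-L$. Give this vertex a door open at all phases $a+8s$ and $b+8s$. The resulting $(a,b)$-module $H$ realizes the concatenation of their lists, and the overheads add.

For (R1), extend each visit by one step at either end. The new vertex is never occupied at phase $a$, so the values of $\lo$ add. Next, any cover of $H$ induces a cover of each $H_i$. Applying \eqref{eq:flat} at phases $a+8s$ and $b-1+8s$ gives
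\[
\In_H(s)\ge\sum_i\In_{H_i}(s),\qquad \Out_H(s)\ge\sum_i\Out_{H_i}(s).
\]
The cases $s=0$ and $s=K$ give (R2), and show that a tight cover induces tight covers. Combining their schedules gives (R3).

\medskip\noindent\emph{Series.} Let $A$ be a $(1,4L)$-module realizing a list $J$ of $N$ jobs. Let $B$ be a $(4L+1,8L-8)$-module realizing $N$ copies of the \emph{free job} $(\{0,\dots,K-1\},0)$. Attach both doors to a new vertex, and give it a door open at all phases $8s$ and $2L-7+8s$. We claim that this standard module $H$ realizes $J$ with overhead
\[
Q=Q_A+Q_B+N .
\]

For (R1), serve a job with tracks $s,s'$ as follows. Enter $H$ on track $s$, and immediately make the job's visit to $A$, which exits at phase $4L+8s'$. In the next step, begin a visit to $B$ for a free job scheduled on track $s'$. It exits at phase $8L-8+8s'\equiv2L-8+8s'$, and one step later the agent exits $H$ on track $s'$. The new vertex is never occupied at phase 0. That phase lies in the low interval of $A$ and the high interval of $B$, so $\lo_H=Q_A+(Q_B+N)=Q$.

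Now take any cover of $H$, and let $0\le s\le K$. Modulo $p$, the phase $8s$ lies in the high interval of $B$, the phase $2L-8+8s$ in the high interval of $A$, and the phase $4L+8s$ in the low interval of $H$. Evaluating $o_H\ge o_A+o_B$ at these three phases, and using \eqref{eq:flat}, gives
\begin{align}
\In_H(s)&\ge\In_A(s)+\hi_B,\label{eq:s1}\\
\Out_H(s)&\ge\hi_A+\Out_B(s),\label{eq:s2}\\
\lo_H&\ge\Out_A(s)+\In_B(s).\label{eq:s3}
\end{align}
From \eqref{eq:s1} with $s=K$, and \eqref{eq:s3} with $s=0$ and $s=K$, we get
\[
\hi_H\ge\hi_A+\hi_B,\qquad \lo_H\ge\hi_A+\lo_B,\qquad \lo_H\ge\lo_A+\hi_B .
\]
These imply (R2), and show that a tight cover of $H$ induces tight covers of $A$ and $B$.

For such a cover, let $F,F'$ be the counting functions that (R3) gives for $A$. For $B$ the two counting functions coincide, and we call them $\Phi$. Then \eqref{eq:s3} yields $Q\ge Q-F'(s)+\Phi(s)$, so $\Phi(s)\le F'(s)$. Now \eqref{eq:s1} and \eqref{eq:s2} give
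\[
\In_H(s)\ge Q+F(s),\qquad \Out_H(s)\ge Q+N-\Phi(s)\ge Q+N-F'(s).
\]
So the schedule obtained for $A$ satisfies (R3) for $H$.

\medskip\noindent\emph{Recursion.} For $N\ge2$, split the list into parts of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, and realize each by a standard module. A union raises $b-a$ by 2. So one union of the two parts, followed by $L+2$ unions of a single module, raises $b-a$ from $2L-7$ to $4L-1$. After a shift, this is $A$. Build $B$ from $N$ free jobs in the same way, with $L-1$ unions in all, and apply the series construction.

Each call makes four recursive calls on at most $\lceil N/2\rceil$ jobs. It adds at most $p$ vertices, and it adds $N$ to the overhead. The stated bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the layered system of Lemma~\ref{lem:system}, so that $p=48K=O(\kappa)$. For $1\le i\le m+1$ and $c\in\Z_3$, form a list $J_{i,c}$ with two kinds of job.
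\begin{itemize}
\item An equation with position $i$, color $c$ and right-hand side $h$ contributes $h$ \emph{equation jobs} $(S,0)$, where $S$ is the set of tracks of its variables. Distinct variables of one equation have distinct tracks.
\item Each track $s$ contributes one \emph{connector} with $S=\{s\}$. Its exit track is $(s+1)\bmod K$ if $c=0$, and $s$ otherwise.
\end{itemize}
The connectors permute the tracks, so $F=F'$ for every schedule of $J_{i,c}$. Put $N_{i,c}=|J_{i,c}|$. The sum $N=\sum_iN_{i,c}$ does not depend on $c$.

Let the backbone be the path $u_{1,0}u_{1,1}u_{1,2}u_{2,0}\cdots u_{m+1,2}$. To $u_{i,c}$ attach a $(cq,cq+q-7)$-module realizing $J_{i,c}$. \emph{Station} $i$ consists of $u_{i,0},u_{i,1},u_{i,2}$ and their three modules. Backbone edges inside a station are always open. The edge between stations $i$ and $i+1$ is \emph{gate} $i$. It is open exactly at the phases
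\[
cq+8s-6,\ \dots,\ cq+8s-1\qquad(c\in\Z_3,\ \ 0\le s<K,\ \ s\equiv i \bmod 2).
\]
Let $Q_i$ be the total overhead of the modules in station $i$, and put $R=N+\sum_iQ_i$ and $T=pR$. We claim that the system has a solution if and only if the tree can be covered by a closed journey of length $T$ that starts at $u_{1,0}$ at time 0.

For a track $s$, partition the stations into \emph{$s$-cells}: the pairs $\{i,i+1\}$ with $1\le i\le m$ and $i\equiv s\pmod2$, and singletons for any stations left over. The definition of a layered system gives the following.
\begin{itemize}
\item[($*$)] In the $s$-cell $\{i,i+1\}$, the equation jobs of color $c$ that allow track $s$ are exactly the jobs of the color-$c$ equation containing $x_{i,s}$. In a singleton $s$-cell, no equation job allows track $s$.
\end{itemize}

Suppose the system has a solution. For each equation and each of its variables $x_{i,s}$, schedule $x_{i,s}$ of its jobs on track $s$. Form a directed multigraph whose nodes are the triples $(c,s,Z)$, with $Z$ an $s$-cell. A job of $J_{i,c}$ with tracks $s,s'$ is an arc from $(c,s,Z)$ to $(c+1,s',Z')$, where $Z$ and $Z'$ are the cells containing $i$.

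By ($*$), the node $(c,s,\{i,i+1\})$ has in-degree and out-degree $x_{i,s}+2$. A node with a singleton cell has both degrees 1. The connectors of station $i$ form a cycle through all $3K$ nodes whose cell contains $i$, and the cycles of consecutive stations share a node. So there is an Euler circuit. Start it with the track-0 connector of $J_{1,0}$.

The agent makes the visits supplied by (R1) in the order of this circuit. After it exits a module of color $c-1$ on track $s$, it stands on the backbone at phase $cq+8s-6$. The next visit begins six steps later, in the same $s$-cell, at a vertex at most five edges away. All backbone edges of that cell are open during these six steps, so the agent arrives in time. We obtain a closed covering journey whose length is a multiple of $p$.

This journey is never on the backbone at a time congruent to 1 modulo 8, and in particular not at phase $-7$. That phase is high for modules of color 2 and low for the others. So it occurs $\sum_i(Q_i+N_{i,2})=R$ times, and the length is $T$.

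Conversely, take a closed covering journey of length $T$ from $u_{1,0}$. It induces a cover of every module, and the whole tree has occupancy $R$ at every phase. For $0\le s\le K$, let $t(c,s)=cq+8s-7$. At this phase, a module of color $c$ has occupancy $\In(s)$, one of color $c-1$ has $\Out(s)$, and one of color $c+1$ has $\lo$.

At $t(c,0)$, the lower bounds of (R2) already add up to $R$, so they are all equalities. This holds for all three $c$, so every induced cover is tight. Choose schedules by (R3), with counting functions $F_{i,c}$. The occupancy of station $i$ at $t(c,s)$ is then at least
\begin{equation}\label{eq:station}
Q_i+N_{i,c-1}+F_{i,c}(s)-F_{i,c-1}(s).
\end{equation}
For fixed $s$, the sum of \eqref{eq:station} over all $i$ and $c$ is $3R$. So is the sum of the actual occupancies. Hence \eqref{eq:station} is exact.

Let $\{i,i+1\}$ be an $s$-cell. Gates $i-1$ and $i+1$, where they exist, are closed at phases $t(c,s),\dots,t(c,s+1)-1$. By Observation~\ref{obs:occ}, the two stations together have the same occupancy at $t(c,s)$ as at $t(c,s+1)$. By \eqref{eq:station}, the cell therefore has equally many jobs of colors $c$ and $c-1$ with entry track $s$.

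This number is thus the same for all three colors. Subtract the two connectors, and let $x_{i,s}$ be the result. By ($*$), each equation containing $x_{i,s}$ has exactly $x_{i,s}$ of its jobs on track $s$. Counting the jobs of each equation shows that the equation holds. This proves the claim.

Finally, we force the agent to return by means of a long arm, as in \cite{AKM}. Attach an always-open path of $T+1$ new vertices to $u_{1,0}$, start the agent at $u_{1,0}$, and set the deadline to $2T+1$. A closed covering journey of length $T$ extends to a solution. Conversely, a solution reaches the tip of the arm at a time between $T+1$ and $2T+1$, and cannot get back to $u_{1,0}$ afterwards. So it covers the original tree and is at $u_{1,0}$ by time $T$. Replacing earlier trips into the arm by waiting, and waiting at the end, gives a closed covering journey of length $T$.

The final tree has maximum degree 3, and by Lemma~\ref{lem:module} it is built in polynomial time.
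\end{proof}

\section{Upper Bounds}\label{sec:up}

The journeys in Section~\ref{sec:low} cross some edges polynomially many times. We match the lower bound by keeping one counter per phase at each boundary vertex. This is the usual dynamic program over degrees and connectivity; compare \cite[Theorem~4]{BFFRS}. Here it must handle several agents, and each vertex may be visited at any phase.

\begin{theorem}\label{thm:tw}
DMVP in $\mathcal P$ with $k$ agents, on an underlying graph of treewidth at most $w$, is solvable in time $(np)^{O(kpw)}$. In particular, DMVP for a single agent on a tree is solvable in time $(np)^{O(p)}$.
\end{theorem}
\begin{proof}
Work in the phase digraph, with the loops included in $E$. Let $y_j$ be the starting node of agent $j$. Try all $(np)^k$ choices of final nodes $z_1,\dots,z_k$.

For $Y\subseteq E$, let $\partial Y$ be the set of vertices incident both with $Y$ and with $E\setminus Y$. A vertex is \emph{interior} to $Y$ if all its edges lie in $Y$. Compute a rooted tree decomposition of width at most $w$ in time $n^{O(w)}$ \cite{ACP}, and assign each edge to one bag containing its ends. At each bag, merge the edge sets of its children and its own single edges, one at a time. This builds $E$ from single edges by disjoint unions. Every set formed has its boundary inside one bag, so $|\partial Y|\le w+1$.

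The nodes \emph{marked} for $Y$ and agent $j$ are $y_j$, $z_j$ and those over $\partial Y$. A \emph{partial solution} for $Y$ is a tuple $(X_1,\dots,X_k)$ of multisets, each of at most $2np$ arcs belonging to $Y$, such that:
\begin{enumerate}
\item in each $X_j$, every unmarked node has excess zero;
\item every component of each $X_j$ contains a marked node;
\item every interior vertex is a starting vertex or lies under a node touched by some $X_j$.
\end{enumerate}
Its \emph{signature} records, for each $j$, the size of $X_j$, the excess of each marked node, which marked nodes are touched, and how these are partitioned by components. Each agent has at most $p(w+1)+2$ marked nodes, so there are $(np)^{O(kpw)}$ signatures.

For every set $Y$ formed above, we compute all signatures that occur, with one representative each. A single edge owns at most $2p$ arcs, so it can be handled by enumeration. Now let $Y$ be the disjoint union of $Y_1$ and $Y_2$.

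A partial solution for $Y$ restricts to one for each $Y_i$. Indeed, an unmarked node touched by the restriction lies over a vertex interior to $Y_i$. So it keeps all its arcs, and it is also unmarked for $Y$. This gives conditions 1 and 2, and condition 3 is immediate.

Conversely, consider the sum of partial solutions for $Y_1$ and $Y_2$. Sizes and excesses add. Components merge only at nodes over $\partial Y_1\cap\partial Y_2$, and a vertex that becomes interior also lies in this intersection. Moreover $\partial Y\subseteq\partial Y_1\cup\partial Y_2$, and a vertex in just one of these two boundaries has no edge in the other set. So the two signatures determine whether the sum is a partial solution for $Y$, and they determine its signature. It suffices to try all pairs.

For $Y=E$, only $y_j$ and $z_j$ are marked. Keep the signatures in which each $X_j$ has excess vector $\mathbf 1_{y_j}-\mathbf 1_{z_j}$. By Observation~\ref{obs:euler}, these describe exactly the covering families of journeys with the chosen ends and lengths at most $2np$. Return one that minimizes $\max_j|X_j|$ over all choices of ends.
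\end{proof}

On spiders and combs, the counters can be bounded in terms of $p$ alone. As noted in \cite{AKM}, a single agent on a tree only has to choose an order of the leaves. Its journey then consists of \emph{legs}, from the start to the first leaf and from each leaf to the next. Each leg follows the connecting path and moves whenever it can.

For spiders we follow \cite{AKM} in grouping the arms into types. We then process the types at proportional rates, an idea used by Rohwedder \cite{Roh} for multi-choice integer programs.

\begin{theorem}\label{thm:spider}
DMVP for a single agent in $\mathcal P$ over a spider is solvable in time $2^{O(p^2)}n$.
\end{theorem}
\begin{proof}
On a path there are only two orders to try, so assume there are at least three arms. The agent first goes to the center, either directly or by way of the leaf of its own arm, and we try both. It then makes round trips into all remaining arms but one, and ends with a one-way trip.

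Let $r_A(t)$ be the earliest time at which an agent at the center at time $t$ can finish a round trip to the leaf of arm $A$. This function is nondecreasing, and $r_A(t+p)=r_A(t)+p$. Write $r_A(t)=\theta(t)+ph_A$, with $h_A$ an integer and $0\le\theta(0)<p$. We call $\theta$ the \emph{type} of $A$. It is determined by a nondecreasing sequence of $p$ integers in $[0,2p)$, so there are at most $\binom{3p-1}{p}\le8^p$ types. All round-trip and one-way times can be found by simulation in time $O(p^2n)$.

Guess the type of the last arm, and the phase $\psi$ at which its trip begins. Exchanging two arms of the same type changes no starting phase. So we may take as the last arm one of this type that minimizes its one-way time from $\psi$, minus $ph_A$.

It remains to assign a starting phase $\phi\in\{0,\dots,p-1\}$ to each other arm $A$. This gives an arc $\phi\to r_A(\phi)\bmod p$ on $\Z_p$, of cost $r_A(\phi)-\phi$. The arcs must form a walk from the phase of arrival at the center to $\psi$. By Observation~\ref{obs:euler}, this depends only on the excess vector and the set of distinct arcs.

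To \emph{merge evenly} lists of lengths $n_1,n_2,\dots$, give the $j$th item of list $i$ the key $j/n_i$, and sort by key. A prefix with last key $\lambda$ contains between $\lambda n_i-1$ and $\lambda n_i$ items of list $i$; for the empty prefix take $\lambda=0$. Order the arms by merging the types evenly.

Consider an optimal assignment, and let $n_{\theta,\phi}$ of the $n_\theta$ arms of type $\theta$ receive phase $\phi$. Permuting phases within a type changes neither the arcs nor the total cost. So we may assume that within each type the phases are also merged evenly.

Take a prefix of the arm order with last key $\lambda$, and let $m_{\theta,\phi}$ be the corresponding counts in it. Its arms of type $\theta$ form a prefix of the inner merge, with some last key $\lambda'$. Their number lies both in $[\lambda n_\theta-1,\lambda n_\theta]$ and in $[\lambda'n_\theta-p,\lambda'n_\theta]$. So $|\lambda-\lambda'|n_\theta\le p$, and
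\[
\sum_\phi|m_{\theta,\phi}-\lambda n_{\theta,\phi}|\le p+|\lambda-\lambda'|n_\theta\le2p .
\]
The full assignment has excesses in $\{-1,0,1\}$. Hence every prefix has excesses of absolute value at most $2p8^p+1$.

Process the arms in this order. Keep the least cost for each pair consisting of an excess vector within this bound and a set of distinct arcs. There are $2^{O(p^2)}$ such pairs, and $p$ choices per arm. The order itself is a merge of at most $8^p$ sorted lists, so the total time is $2^{O(p^2)}n$.
\end{proof}

\begin{theorem}\label{thm:comb}
DMVP for a single agent in $\mathcal P$ over a comb is solvable in time $p^{O(p)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Extend the backbone until both its ends are leaves. The \emph{foot} of a vertex is the nearest backbone vertex, so distinct leaves have distinct feet. Take an optimal journey made of legs. We claim that it crosses each edge at most $8p+3$ times. An edge off the backbone is used only by legs with an end on its arm, and there are at most three of these.

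Suppose a backbone edge $e$ is crossed at least $8p+4$ times. Then there are at least that many legs, leaves and backbone vertices. Choose a backbone subpath $P$ with $2p$ edges that contains $e$, and call its ends $u$ and $v$. A leg that uses $e$ but not all of $P$ has an end whose foot is an inner vertex of $P$. There are at most $2(2p-1)+1=4p-1$ such legs. Crossings of $e$ alternate in direction, so at least three legs traverse all of $P$ in each direction.

In the phase digraph, delete one traversal of $P$ from $(u,t_1)$ to $(v,t_2)$, and one from $(v,t_3)$ to $(u,t_4)$. This removes at least $4p$ arcs. Add a waiting walk from $(u,t_1)$ to $(u,t_4)$, and one from $(v,t_3)$ to $(v,t_2)$, each of length between $p$ and $2p-1$.

All excesses are unchanged. The new walks touch every node over $u$ and $v$, so each remaining piece of the old walk meets one of them. A surviving traversal of $P$ joins the two new walks and covers $P$. By Observation~\ref{obs:euler}, we obtain a shorter covering journey with the same start. This contradiction proves the claim.

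The journey thus makes $O(p)$ stays at each vertex, and each stay has fewer than $p$ waiting steps. So it uses every arc of the phase digraph $O(p)$ times. Each node meets at most eight arcs, so every sub-multiset of the journey has excesses $O(p)$ in absolute value. Run the algorithm of Theorem~\ref{thm:tw} with $k=w=1$, discarding signatures that exceed this bound. Only $p^{O(p)}n$ signatures remain for each edge set.
\end{proof}

\section{Open Problems and Discussion}\label{sec:open}

For a single agent, the separation of $\mathcal P$ from $\mathcal B$ and $\mathcal R$ found in \cite{AKM} now holds on all trees and for every fixed period. Within $\mathcal P$ there is a further separation. Spiders and combs are fixed parameter tractable in the period, whereas trees of maximum degree 3 are not, unless $\mathrm{FPT}=\mathrm{W}[t]$ for all $t$. We do not know which classes of trees lie on each side.

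Our bounds determine the exponent only up to a constant factor, and Theorem~\ref{thm:hard} says nothing about any one small period. In particular, we do not know whether trees with $p=3$ can be solved in linear time, as they can for $p=2$. It also remains to decide whether the factor $2^{O(p^2)}$ for spiders can be lowered to $2^{O(p\log p)}$.

\end{document}
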